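# On the Optimality of the Factor Two for the Cognitive Interference Channel with a Common Cognitive Message, with and without Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how far the factor-two approximation of Rini and Huppert for the cognitive interference channel with a common cognitive message can be improved. Their simplest outer bound is within a factor two of capacity for every discrete memoryless channel, even when the terminals share entanglement. We show that for this class of channels the factor is sharp in three senses. Entanglement between the cognitive transmitter and its receiver can multiply a boundary rate pair by a factor arbitrarily close to two. Approximating the unassisted capacity region within any constant factor below two is NP-hard. No algorithm approximates the entanglement-assisted region within such a factor. We also give a degraded channel on which the common message requirement strictly reduces the assisted region, which cannot happen without entanglement. For the Gaussian channel, entanglement does not reduce the worst-case distance from this outer bound: one bit in each rate constraint, or a factor two.

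## 1 Introduction

In a cognitive interference channel (CIFC) [2], two transmitter/receiver pairs share a medium and one transmitter knows both messages. Rini and Huppert [1] studied the variation with a common cognitive message (CIFC-CCM), in which the primary receiver must recover both messages. Their capacity results rest on one outer bound without auxiliary random variables. They show that it is tight in "very strong interference" and when the cognitive output is deterministic. For the Gaussian channel, following [3], they show that it is within one bit and a factor two of capacity. They also observe that in "strong interference" the CIFC and the CIFC-CCM have the same capacity region.

Capacity is known for further classes of CIFCs, including more capable channels [4] and Z-channels with a deterministic primary link [5]. For the related broadcast channel, Marton's inner bound was recently shown to be strictly suboptimal [6]. These results concern particular classes or particular bounds. They leave open whether some other tractable bound beats the factor two on all channels.

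A second way to improve on [1] is to give the terminals entanglement. This does not increase the capacity of a classical point-to-point channel [7]. Quek and Shor [8] and Leditzky et al. [9] used nonlocal games to show that entangled transmitters can do better on interference and multiple access channels. It is also shown in [9] that the multiple access region is NP-hard to compute to inverse-polynomial precision, and that an exact achievability question with entanglement is undecidable. Assistance between an encoder that knows the channel state and its decoder was studied by Dupuis [10]. Yao and Jafar showed that, in this setting, non-signaling resources [11] and entanglement [12] can help on classical channels.

### Contributions

The outer bound of [1] remains valid with entanglement, and time division achieves half of it on every discrete memoryless channel. Thus entanglement gains at most a factor two, and a concave maximization approximates both capacity regions within that factor. For finite alphabets and every $c<2$, we prove the following.

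1. There is a channel on which entanglement shared by the cognitive pair achieves the whole outer bound, including a rate pair outside $c$ times the unassisted region.
2. Approximating the unassisted region within a factor $c$ is NP-hard.
3. No algorithm approximates the assisted region within a factor $c$.

All three follow from one reduction from projection games to channels. If the game can be won with certainty, capacity equals the outer bound. If its value is small, no code does appreciably better than time division. The main work is this converse, which holds against entanglement among all four terminals. The games themselves come from known results.

We then show that the equivalence of the CIFC and the CIFC-CCM in "strong interference" fails with entanglement. Finally, we show that entanglement improves neither of the two Gaussian constants of [1]. Our hardness results do not apply to the Gaussian channel.

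### Paper Organization

Sec. 2 defines the codes and the channel built from a game. Sec. 3 contains the outer bounds and Sec. 4 the inner bounds. Sec. 5 combines them and treats "strong interference". Sec. 6 treats the Gaussian channel and Sec. 7 concludes.

## 2 Channel Model

A CIFC-CCM is a memoryless channel $P_{Y_1Y_2|X_1X_2}$ with independent uniform messages $W_1,W_2$ of rates $R_1,R_2$. Encoder 2 knows $W_2$ and encoder 1 knows both messages. Decoder 1 must recover $W_1$ and decoder 2 both messages, with vanishing average error probability. The capacity region is denoted by $\mathcal C$. Alphabets are finite except in Sec. 6, logarithms are binary, and $\lesssim$ denotes an inequality up to $o(N)$ at blocklength $N$.

In an *assisted code*, the four terminals share a quantum state of arbitrary finite dimension, independent of the messages. Each encoder obtains its codeword by a measurement (POVM) on its share, chosen according to its messages. Decoder $k$ measures its share $E_k$ with a POVM chosen according to $Y_k^N$. The resulting region is $\mathcal C_E\supseteq\mathcal C$.

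Entropies are von Neumann entropies, evaluated before decoding. A local measurement does not change the marginal state of other systems, so

$$W_1,\ W_2,\ E_1E_2\ \text{ are independent},\qquad W_1\ \text{ is independent of }\ (W_2,X_2^N,E_1E_2).\tag{1}$$

The *state of $M$ on an event* is its conditional density operator multiplied by the probability of the event. Recall that if $\rho=\sum_a\rho_a$ with $\rho_a\ge0$, then $\rho_a=\sqrt\rho\,\Gamma_a\sqrt\rho$ for some POVM $\{\Gamma_a\}$.

In a *projection game* $G$, a pair of questions $(u,v)\in\mathcal U\times\mathcal V$ is drawn from a rational distribution $\mu$, with $\mu(u)>0$ for all $u$. The first player sees $u$ and answers $a\in\mathcal A$. The second sees $v$ and answers $b\in\mathcal B$. They win if $b=\pi_{uv}(a)$, for given maps $\pi_{uv}$. The supremum of the winning probability is $\omega(G)$ for classical strategies and $\omega^*(G)$ for finite-dimensional entangled strategies. A strategy that always wins is *perfect*.

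Fix integers $r\ge2$ and $L$, and put $q=2^r$. Fix also a random seed $J$ in a finite set $\mathcal J$ and a map $e:\{0,1\}^L\times\mathcal J\to\mathcal U$. The *game channel* has inputs

$$X_2=S\in\{0,1\}^L,\qquad X_1=\big(D,(A_j)_{j\in\mathcal J}\big)\in\mathbb Z_q\times\mathcal A^{\mathcal J}.$$

At each use the channel independently draws $J$ and a uniformly random function $F:\mathcal B\to\mathbb Z_q$. It sets $U=e(S,J)$, draws $V\sim\mu(\cdot|U)$, and computes

$$B=\pi_{UV}(A_J),\qquad T=D+F(B)\bmod q.$$

The outputs are

$$Y_1=(J,F,V,T),\qquad Y_2=(S,D).\tag{2}$$

The primary input thus poses the questions, and the cognitive pair can remove the mask $F(B)$ by winning the game. We choose $e$ so that the primary user cannot make the questions predictable without giving up nearly all of its rate. This resembles Moshkovitz's fortification of games [13].

Given projectors $P_{j,u}$ on a finite-dimensional space, let

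$$\bar P=\mathbb E_J\sum_u\mu(u)P_{J,u},\qquad \Phi_s=\mathbb E_JP_{J,e(s,J)}-\bar P,$$

and let $\Pi_s$ project onto the eigenspaces of $\Phi_s$ with eigenvalue above $1/r$. We call $e$ a *sampler* if, for every such family,

$$\sum_s\Pi_s\le2^{L/r}I.\tag{3}$$

We call it a *classical sampler* if (3) holds for all diagonal families. Throughout, $\delta_r=2^{-r}r^{-3}$.

## 3 Outer Bounds

Let $\mathcal O$ be the first outer bound of [1]. It is the union over $P_{X_1X_2}$ of the regions

$$R_1\le I(X_1;Y_1|X_2),\qquad R_1\le I(X_1;Y_2|X_2),\qquad R_1+R_2\le I(X_1,X_2;Y_2).\tag{4}$$

**Theorem 1. The Outer Bound with Entanglement.** *For every CIFC-CCM, $\mathcal C_E\subseteq\mathcal O$.*

*Proof.* Fano's inequality, data processing and (1) give, for $k=1,2$,

$$NR_1\lesssim I(W_1;Y_k^N|X_2^N,E_k)\le H(Y_k^N|X_2^N)-H(Y_k^N|X_1^N,X_2^N),$$

and

$$N(R_1+R_2)\lesssim I(W_1,W_2;Y_2^N|E_2)\le H(Y_2^N)-H(Y_2^N|X_1^N,X_2^N).$$

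Each right-hand side is at most the sum over time of the corresponding expression in (4). These expressions are concave in $P_{X_1X_2}$, so we may use the averaged input distribution. ∎

In particular, entanglement gives no gain wherever $\mathcal O$ is achievable without it, as in the capacity results of [1].

For the game channel, whatever the game,

$$\mathcal O=\{R_1\le r,\ \ R_1+R_2\le L+r\}.\tag{5}$$

Indeed, the last two constraints in (4) imply these inequalities. They are attained by uniform $(S,D)$ and constant $A_j$.

We now show that capacity is far smaller when the game is hard. The first lemma turns information about $T$ into a list decoder for $B$. It uses the operator concavity of the logarithm as in Hayashi's analysis of privacy amplification [14].

**Lemma 2. From Entropy to List Decoding.** *Let $B\in\mathcal B$ and $D\in\mathbb Z_q$ be classical, let $M$ be a finite-dimensional quantum system, and let $\rho_b$ be its state on $\{B=b\}$. Let $T=D+F(B)$ with $F$ uniform and independent of $(B,D,M)$. There are operators $0\le\Lambda_b\le I$ with $\sum_b\Lambda_b\le qI$ such that*

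$$r-H(T|F,M)\le(r+1)\sum_b\operatorname{tr}\rho_b\Lambda_b.$$

*Proof.* Work on the support of $\rho=\sum_b\rho_b$. Let $\rho_{b,d}$ be the state on $\{B=b,D=d\}$, and put $\sigma^f_t=\sum_b\rho_{b,t-f(b)}$. Then

$$-H(T|F,M)=\sum_{b,d}\mathbb E_F\operatorname{tr}\rho_{b,d}\big(\log\sigma^F_{d+F(b)}-\log\rho\big).$$

Since $F(b)-F(b')$ is uniform for $b'\ne b$,

$$\mathbb E_F\,\sigma^F_{d+F(b)}=\rho_{b,d}+\frac1q\sum_{b'\ne b}\rho_{b'}\le\rho_b+\frac\rho q.$$

The logarithm is operator concave and operator monotone; singular operators are handled by adding a vanishing multiple of $I$. Hence the claimed inequality holds with

$$\Lambda_b=\frac{\log(\rho+q\rho_b)-\log\rho}{r+1}.$$

From $\rho\le\rho+q\rho_b\le2q\rho$ we get $0\le\Lambda_b\le I$. Concavity, applied to the uniform average over $b$, gives

$$(r+1)\sum_b\Lambda_b\le|\mathcal B|\log\Big(1+\frac q{|\mathcal B|}\Big)I\le\frac q{\ln2}I.$$

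Thus $\sum_b\Lambda_b\le qI$. ∎

The next lemma is the central estimate. The coefficients on its left side must be essentially exact, since any constant-factor loss would prevent us from reaching two.

**Lemma 3. A Single-Letter Trade-Off.** *Suppose that $e$ is a sampler and $\omega^*(G)\le\delta_r$. Let the inputs to one use of the game channel be arbitrarily correlated with a finite-dimensional quantum system $M$. Then*

$$\frac{r-H(T|J,F,V,M)}{r+1}+\frac{H(S|M)}L\le1+\frac6r+\frac1L.\tag{6}$$

*If $M$ is classical, it suffices that $e$ is a classical sampler and $\omega(G)\le\delta_r$.*

*Proof.* Restrict $M$ to the support of its state $\rho$. Let $\rho_s$, $\rho_{j,u}$ and $\rho_{j,u,a}$ be its states on the events $\{S=s\}$, $\{e(S,j)=u\}$ and $\{e(S,j)=u,A_j=a\}$.

Apply Lemma 2 conditionally on each value $(j,v)$ of $(J,V)$. This gives operators $\Lambda_{j,v,b}$, taken to be zero if $(j,v)$ cannot occur. The first term of (6) is at most

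$$\ell=\mathbb E_J\sum_{u,v,a}\mu(v|u)\operatorname{tr}\rho_{J,u,a}\Lambda_{J,v,\pi_{uv}(a)}.$$

We first bound the weight of the part of the state on which $M$ knows much about the question. Let $\Delta_{j,u}$ be the positive part of $\rho_{j,u}-r\mu(u)\rho$, let $P_{j,u}$ be its support projector, and put

$$w=\mathbb E_J\sum_u\operatorname{tr}\Delta_{J,u}\le1.$$

We have $r\mu(u)\operatorname{tr}\rho P_{j,u}\le\operatorname{tr}\rho_{j,u}$. Summing over $u$ and averaging over $j$ gives $\operatorname{tr}\rho\bar P\le1/r$. Also $\Phi_s\le I/r+\Pi_s$. With $p=\sum_s\operatorname{tr}\rho_s\Pi_s$, it follows that

$$w\le\mathbb E_J\sum_u\operatorname{tr}\rho_{J,u}P_{J,u}=\sum_s\operatorname{tr}\rho_s(\Phi_s+\bar P)\le p+\frac2r.$$

The test $\sum_s|s\rangle\langle s|\otimes\Pi_s$ accepts the true state of $(S,M)$ with probability $p$. By (3), it accepts $2^{-L}I\otimes\rho$ with probability at most $2^{L/r-L}$. The relative entropy between these two states is $L-H(S|M)$. Data processing therefore gives $L-H(S|M)\ge p(L-L/r)-1$, and so

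$$w\le1-\frac{H(S|M)}L+\frac3r+\frac1L.\tag{7}$$

It remains to prove $\ell\le w+3/r$. We split the state, in the spirit of the substate theorem [15]. Choose POVMs with $\rho_{j,u,a}=\sqrt{\rho_{j,u}}\,\Gamma_{j,u,a}\sqrt{\rho_{j,u}}$. For a family of operators $K=(K_{j,u})$, define a seminorm by

$$\|K\|_*^2=\mathbb E_J\sum_{u,v,a}\mu(v|u)\,\big\|\Lambda_{J,v,\pi_{uv}(a)}^{1/2}\,K_{J,u}\,\Gamma_{J,u,a}^{1/2}\big\|_2^2,$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The family $(\sqrt{\rho_{j,u}})$ has seminorm $\sqrt\ell$.

Put $\sigma_u=r\mu(u)\rho$ and $\Sigma_{j,u}=\sigma_u+\Delta_{j,u}$, and define

$$K_{j,u}=\sigma_u\Sigma_{j,u}^{-1}\sqrt{\rho_{j,u}},\qquad K'_{j,u}=\Delta_{j,u}\Sigma_{j,u}^{-1}\sqrt{\rho_{j,u}}.$$

These operators sum to $\sqrt{\rho_{j,u}}$. We have $\rho_{j,u}\le\Sigma_{j,u}$, and $X\Sigma^{-1}X\le X$ whenever $0\le X\le\Sigma$. Therefore

$$K_{j,u}K_{j,u}^\dagger\le\sigma_u,\qquad K'_{j,u}(K'_{j,u})^\dagger\le\Delta_{j,u}.$$

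The second inequality and $\Lambda_{j,v,b}\le I$ give $\|K'\|_*^2\le w$.

By the first inequality, the operators

$$\tilde\Gamma_{j,u,a}=\sigma_u^{-1/2}K_{j,u}\Gamma_{j,u,a}K_{j,u}^\dagger\sigma_u^{-1/2}$$

sum over $a$ to at most $I$. Moreover,

$$\|K\|_*^2=rq\;\mathbb E_J\sum_{u,v,a}\mu(u,v)\operatorname{tr}\Big[\sqrt\rho\,\tilde\Gamma_{J,u,a}\sqrt\rho\;\frac{\Lambda_{J,v,\pi_{uv}(a)}}q\Big].$$

For fixed $J=j$, the sum is at most the winning probability of a strategy for $G$. The players share $\sum_i|i\rangle\otimes\sqrt\rho|i\rangle$. The first uses the transposes of $\tilde\Gamma_{j,u,a}$ and the second uses $\Lambda_{j,v,b}/q$, each completed to a POVM. Hence $\|K\|_*^2\le rq\delta_r=r^{-2}$.

The triangle inequality now gives $\ell\le(\sqrt w+1/r)^2\le w+3/r$. Together with (7), this proves (6).

If $M$ is classical, all these operators can be taken diagonal. Then (3) is used only for diagonal projectors, and the strategy uses only shared randomness. ∎

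**Theorem 4. An Outer Bound for the Game Channel.** *Let $L\ge r(\log|\mathcal V|+2r+1)$. If $e$ is a sampler and $\omega^*(G)\le\delta_r$, every pair in $\mathcal C_E$ satisfies*

$$\frac{R_1}r+\frac{R_2}L\le1+\frac8r.\tag{8}$$

*If $e$ is a classical sampler and $\omega(G)\le\delta_r$, every pair in $\mathcal C$ satisfies (8).*

*Proof.* Let $M_i$ consist of $W_1$, $E_1$ and the outputs of receiver 1 at all times other than $i$. The channel randomness at time $i$ is independent of $(X_{1i},X_{2i},M_i)$, so Lemma 3 applies to $M_i$. For an unassisted code, $M_i$ is classical.

By (1), $W_1$ is independent of $(J^N,F^N,V^N,E_1)$. Hence

$$NR_1\lesssim I(W_1;T^N|J^N,F^N,V^N,E_1)\le\sum_i\big[r-H(T_i|J_i,F_i,V_i,M_i)\big].$$

Conditional entropies of classical variables are nonnegative, so

$$\begin{aligned}
NR_2&\lesssim I(W_2;Y_1^N,Y_2^N|W_1,E_1E_2,J^N,F^N)\\
&\le H(V^N,T^N,D^N,S^N|W_1,E_1,J^N,F^N)\\
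&\le N(\log|\mathcal V|+2r)+\sum_iH(S_i|M_i).
\end{aligned}$$

Summing (6) over $i$ and using the condition on $L$ gives $R_1/(r+1)+R_2/L\le1+7/r$. Since $R_1\le r$, (8) follows. ∎

*Remark 5.* The proof does not use the decoding of $W_1$ at receiver 2, and it allows that receiver to observe $Y_1$. Thus (8) also holds for the CIFC, and for the degraded channel obtained by appending $Y_1$ to $Y_2$.

## 4 Inner Bounds

The time division argument of [1], [3] does not depend on the channel being Gaussian.

**Theorem 6. Time Division.** *For every CIFC-CCM,*

$$\tfrac12\mathcal O\subseteq\mathcal C\subseteq\mathcal C_E\subseteq\mathcal O.$$

*Proof.* Let $(R_1,R_2)$ satisfy (4). The pair $(R_1,0)$ is achieved by fixing a sequence $X_2^N$ of the appropriate type and sending one code to both receivers. The pair $(0,R_2)$ is achieved by a point-to-point code with input $(X_1,X_2)$. Time sharing gives the first inclusion, and Th. 1 gives the last. ∎

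**Theorem 7. Achievability from a Perfect Strategy.** *If $G$ has a perfect entangled strategy, the game channel has $\mathcal C_E=\mathcal O$, and only encoder 1 and decoder 1 need entanglement. If $\omega(G)=1$, then $\mathcal C=\mathcal O$.*

*Proof.* In one channel use, send $S=W_2$ and $D=W_1$. The cognitive pair shares one copy of the strategy's state for each $j\in\mathcal J$. Encoder 1 plays copy $j$ with question $e(S,j)$ and uses the answer as $A_j$.

Decoder 1 plays copy $J$ with question $V$. Its answer equals $B$ with probability one, so it recovers $D=T-F(B)$. Decoder 2 observes both messages. This achieves $(r,L)$ without error.

The pair $(0,L+r)$ is also achievable, and time sharing gives (5). A classical strategy yields an unassisted code. ∎

*Remark 8.* Entanglement between the two transmitters alone, the resource used in [8], [9], is useless in a cognitive channel. The law of $X_2^N$ depends only on $W_2$, so both encoders can sample it from shared randomness. Encoder 1 then samples $X_1^N$ from its conditional law, and the randomness can be fixed without increasing the average error.

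## 5 Capacity Results

We need two families of samplers. The second is small enough for a polynomial-time reduction.

**Lemma 9. Existence of Samplers.**

*(a) Let $J$ be a random function $\{0,1\}^L\to\mathcal U$ whose values are independent with law $\mu(u)$, and let $e(s,J)=J(s)$. If $L\ge r\log(r^2|\mathcal U|)$, then $e$ is a sampler.*

*(b) For fixed $r$ and all sufficiently large $L$ with $L\ge2r\log(2r|\mathcal U|)$, there is a polynomial-time computable classical sampler with $J$ uniform and $|\mathcal J|=O(L)$.*

The proof is given in Appendix A.

### 5.1 The Gain from Entanglement

**Theorem 10. Entanglement Can Gain a Factor Approaching Two.** *For every $r\ge2$ there is a finite CIFC-CCM for which $\mathcal C_E=\mathcal O$ is the region (5), while $\mathcal C$ satisfies (8). Consequently, two is the smallest constant $c$ such that $\mathcal C_E\subseteq c\,\mathcal C$ for all finite channels.*

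*Proof.* In the magic square game, the first player labels a row or column of a $3\times3$ array with bits. Rows must have even parity and columns odd parity. The second player must reproduce the label of one random cell of that line. This projection game has a perfect entangled strategy and classical value below one [16], [17].

By Raz's theorem [18], the classical values of the parallel repetitions of such a game tend to zero. Some repetition therefore has $\omega\le\delta_r$, and it still has a perfect entangled strategy. Take $L$ large, and apply Lemma 9(a), Th. 4 and Th. 7.

The pair $(r,L)$ lies in $\mathcal C_E$, whereas $t(r,L)\in\mathcal C$ requires $t\le\frac12+\frac4r$. Letting $r\to\infty$ shows that $c\ge2$. Th. 6 shows that $c=2$ suffices. ∎

At primary rate $L$, the cognitive user of this channel can send $r$ bits per use with entanglement and at most $8$ bits without it.

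### 5.2 Capacity to Within a Constant Factor

An algorithm *approximates a region $\mathcal R$ within a factor $c$* if it solves the following problem. Its input is a channel, as a table of rational probabilities, and a pair $\mathbf R$ of positive rational rates. Its output must lie in $[t,ct]$, where

$$t=\max\{t':t'\mathbf R\in\mathcal R\}.$$

For $\mathcal O$, the number $t$ is the maximum of a concave function of $P_{X_1X_2}$. By Th. 6, it is within a factor two of the corresponding numbers for $\mathcal C$ and $\mathcal C_E$.

**Theorem 11. The Factor Two Cannot Be Improved.** *Fix $1\le c<2$ and consider finite-alphabet CIFC-CCMs.*

*(a) Approximating $\mathcal C$ within a factor $c$ is NP-hard.*

*(b) No algorithm approximates $\mathcal C_E$ within a factor $c$.*

*Both statements hold even for channels with a deterministic primary output.*

*Proof.* Fix $r$ with $c(\frac12+\frac4r)<1$. For a game channel, take $\mathbf R=(r,L)$. If the region equals $\mathcal O$, then $t=1$. If it satisfies (8), then $t\le\frac12+\frac4r$. An approximation within a factor $c$ distinguishes these cases.

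(a) The PCP theorem [19] and parallel repetition [18] give the following. For every $\delta>0$ there are fixed answer sets $\mathcal A,\mathcal B$ for which it is NP-hard to distinguish projection games with $\omega=1$ from those with $\omega\le\delta$.

Take $\delta=\delta_r$ and a game of description length $n$. Choose $L=\Theta(\log n)$ large enough for Lemma 9(b) and Th. 4. The game channel then has

$$|\mathcal X_1|=q|\mathcal A|^{O(L)},\quad|\mathcal X_2|=2^L,\quad|\mathcal Y_1|=O(L)\,q^{|\mathcal B|+1}|\mathcal V|,\quad|\mathcal Y_2|=q2^L.$$

All four sizes are polynomial in $n$, and the transition table can be written in polynomial time. If $\omega=1$, then $\mathcal C=\mathcal O$ by Th. 7. If $\omega\le\delta_r$, then $\mathcal C$ satisfies (8).

(b) For every $\delta>0$ there is a computable map from Turing machines to projection games with the following property. If the machine halts, the game has a perfect entangled strategy; otherwise $\omega^*\le\delta$. This is a known consequence of $\mathrm{MIP}^*=\mathrm{RE}$ [20] and [21], and Appendix B gives the derivation.

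Take $\delta=\delta_r$ and build the game channel with Lemma 9(a), choosing $L$ large enough for Th. 4. If the machine halts, then $\mathcal C_E=\mathcal O$. Otherwise $\mathcal C_E$ satisfies (8). An approximation algorithm would therefore decide the halting problem. ∎

*Remark 12.* No computable inner or outer bound is within a factor $c<2$ of $\mathcal C_E$ on all finite channels. Unless $\mathrm P=\mathrm{NP}$, the same holds for $\mathcal C$ and bounds computable in polynomial time. By Rem. 5, statements (a) and (b) also hold for the CIFC and for degraded channels.

### 5.3 The Strong Interference Regime

Suppose that $Y_1$ is a function of $Y_2$, a special case of "strong interference". Without entanglement the common message is then free, since receiver 2 can run the decoder of receiver 1. With entanglement, that decoder uses a system which cannot be copied.

Consider the following channel. The primary input $S$ is a vertex of the complete graph on five vertices. The cognitive input is a four-bit string of odd weight, read as labels of the four edges at $S$ in a fixed order. The channel picks one of these edges, $V$, uniformly. With $T$ the label of $V$, the outputs are

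$$Y_1=(V,T),\qquad Y_2=(S,V,T).$$

**Theorem 13. The Common Message Is Not Free.** *On this channel, $(1,\log5)$ is achievable with entanglement if receiver 2 decodes only $W_2$. It does not belong to $\mathcal C_E$.*

*Proof.* Mermin's pentagram [16] assigns $\pm1$-valued three-qubit observables to the ten edges. The four observables at each vertex commute. Their product is $-I$ at one vertex and $I$ at the other four. Negating the observables on two disjoint edges covering those four vertices makes every product $-I$.

Let the cognitive pair share three EPR pairs. Encoder 1 measures the observables at $S=W_2$ and adds the bit $W_1$ to all four outcomes, which preserves the odd weight. Decoder 1 measures the transposed observable of $V$ and subtracts its outcome from $T$. This proves the first claim.

Now suppose that $(1,\log5)\in\mathcal C_E$. The output $Y_2$ takes 40 values, and $H(Y_2|X_1,X_2)=2$. Since receiver 2 decodes a total rate of $\log10$,

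$$H(Y_2^N|W_1,W_2,E_2)\lesssim2N\le H(Y_2^N|W_1,W_2,E_1E_2).$$

With (1), this gives

$$I(E_1;W_2,Y_2^N|W_1,E_2)=o(N).\tag{9}$$

Decoding at receiver 1 gives $N\lesssim I(W_1;T^N|V^N,E_1)$. This proves the case $k=1$ of

$$H(T^N|V^N,W_1,E_k)=o(N),\qquad k=1,2.\tag{10}$$

The case $k=2$ follows, because (9) bounds $I(E_1;T^N|V^N,W_1,E_2)$. Finally, by (10),

$$N\log5\lesssim H(Y_2^N|W_1,E_1E_2)-2N\lesssim N\log10+H(S^N|Y_1^N,W_1,E_1E_2)-2N.$$

The last conditional entropy is therefore at least $N-o(N)$.

For a time $i$, let $M_k$ consist of $E_k$ and copies of $W_1$ and of the outputs of receiver 1 at all other times. By averaging over $i$, we can choose $i=i(N)$ so that

$$H(T_i|V_i,M_1)\to0,\qquad H(T_i|V_i,M_2)\to0,\qquad H(S_i|V_i,M_1M_2)\to1.$$

Let $\rho_s$ be the state of $M_1M_2$ on $\{S_i=s\}$, and let $\rho=\sum_s\rho_s$. Given $V_i$, the variable $S_i$ is one of two endpoints. The third limit and Pinsker's inequality thus give $\|\rho_s-\rho_{s'}\|_1\to0$ for all $s,s'$. By the Powers–Størmer inequality,

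$$\big\|\sqrt{\rho_s}-\sqrt{\rho/5}\big\|_2^2\le\|\rho_s-\rho/5\|_1\to0.$$

Write the state on $\{S_i=s,X_{1i}=x\}$ as $\sqrt{\rho_s}\,\Gamma_{s,x}\sqrt{\rho_s}$. Replacing $\rho_s$ by $\rho/5$ changes it by $o(1)$ in trace norm. After this replacement, $x$ is produced by a third party who holds a purification of $\rho$, receives a uniform $s$, and measures.

The optimal probability of guessing a classical variable of conditional entropy $H$ is at least $2^{-H}$. Hence the holders of $M_1$ and of $M_2$ can each guess the label of a given edge with probability tending to one.

Dilate all measurements to projective ones. We obtain a unit vector $\psi$ and $\pm1$-valued observables $\alpha_{s,v},\beta_v,\gamma_v$ on three different tensor factors. For each $s$, the four $\alpha_{s,v}$ commute and have product $-I$. Also

$$\alpha_{s,v}\psi\approx\beta_v\psi\approx\gamma_v\psi\qquad(s\in v),$$

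where $\approx$ means that the norm of the difference tends to zero.

As in [22], the extra party forces commutation. For $s\in v$,

$$\beta_v\beta_{v'}\psi\approx\gamma_{v'}\beta_v\psi\approx\alpha_{s,v}\gamma_{v'}\psi\approx\beta_{v'}\alpha_{s,v}\psi\approx\beta_{v'}\beta_v\psi.$$

Any suffix of a fixed word in the $\beta$'s, applied to $\psi$, can be replaced by a word in the $\gamma$'s, which commutes with every $\beta$. The letters of a fixed word can therefore be reordered at cost $o(1)$.

Consider $\prod_s\prod_{v\ni s}\beta_v\,\psi$. Every edge occurs twice, so this vector is $\approx\psi$. On the other hand, replacing $\beta$'s by $\alpha$'s shows that $\prod_{v\ni s}\beta_v\psi\approx-\psi$ for each $s$. There are five vertices, so the same vector is $\approx-\psi$, a contradiction. ∎

## 6 The Gaussian Channel

The Gaussian CIFC-CCM is

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$

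with $b\ge0$, unit-variance circular complex Gaussian noises, and average powers $P_1,P_2$. The proof of Th. 1 applies with differential entropies.

The one-bit result of [1] lowers both the bound on $R_1$ and the bound on $R_1+R_2$ by at most one bit. Lowering both by $g$ corresponds to the shift $(R_1,R_2)\mapsto(R_1-g,R_2)$, and we use this convention.

**Theorem 14. The Gaussian Constants Survive Entanglement.** *For every $0\le g<1$ there is a Gaussian CIFC-CCM and a pair $(R_1,R_2)\in\mathcal O$ with $R_1>g$ and $(R_1-g,R_2)\notin\mathcal C_E$. For every $1\le c<2$ there is a Gaussian CIFC-CCM with $\mathcal O\not\subseteq c\,\mathcal C_E$.*

*Proof.* Take $P_2=0$ and $b>1$, a case singled out in [3]. The outer bound contains the pair given by

$$R_1^*=\log(1+P_1),\qquad R_1^*+R_2^*=\log(1+b^2P_1).$$

Put $M=(W_1,E_1E_2)$ and write $h(Y|M)=h(Y)-I(Y;M)$. Every sequence of reliable assisted codes satisfies

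$$NR_1\lesssim I(M;Y_1^N),\qquad NR_2\lesssim I(X_1^N;Y_2^N|M).\tag{11}$$

For the first claim, let $\bar Y=Y_2^N/b$. Let $Z'$ be an independent vector of i.i.d. circular Gaussians of variance $1-b^{-2}$. Given the input, both $\bar Y+Z'$ and $\bar Y-Z'$ have the law of $Y_1^N$. Strong subadditivity and a linear change of variables give

$$2h(Y_1^N|M)\ge h(\bar Y+Z',\bar Y-Z'|M)=h(\bar Y|M)+N\log\big(4\pi e(1-b^{-2})\big).$$

Combine this with (11) and $h(Y_1^N)\le N\log\pi e(1+P_1)$ to obtain

$$2R_1+R_2\le2\log(1+P_1)+\log\frac{b^2}{4(1-b^{-2})}.$$

The value $2R_1^*+R_2^*$ exceeds the right-hand side by

$$\log\frac{4(1-b^{-2})(b^{-2}+P_1)}{1+P_1}.$$

This tends to $2>2g$ as $b,P_1\to\infty$.

For the second claim, let $b^2=k$ be an integer. Given the input, $Y_2/b$ is distributed as the mean of $k$ independent copies of $Y_1$. Data processing and strong subadditivity give

$$I(X_1^N;Y_2^N|M)\le kI(X_1^N;Y_1^N|M).$$

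By (11), $kR_1+R_2\le k\log(1+P_1)$. The ratio of $kR_1^*+R_2^*$ to this bound tends to $2-1/k$ as $P_1\to0$, and $k$ is arbitrary. ∎

*Remark 15.* Without entanglement, Th. 14 already follows from Bergmans' converse for the Gaussian broadcast channel [23]. The proof above extends it to quantum side information.

## 7 Conclusion

For discrete memoryless channels, two is both the supremum of the gain from entanglement and the threshold for approximating capacity. Below it, approximation is NP-hard without entanglement and undecidable with it. Entanglement also breaks the equivalence between the CIFC and the CIFC-CCM in "strong interference". For the Gaussian channel it leaves the worst-case distance from $\mathcal O$ unchanged. We have not determined whether it enlarges the region of any particular Gaussian channel.

## References

[1] S. Rini and C. Huppert, "On the capacity of the cognitive interference channel with a common cognitive message," arXiv:1208.3984, 2012.

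[2] N. Devroye, P. Mitran and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, 2006.

[3] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806.

[4] M. Vaezi, "The capacity of more capable cognitive interference channels," arXiv:1207.2094.

[5] N. Liu, I. Marić, Y. Cheng, A. Goldsmith and S. Shamai, "Capacity bounds and exact results for the cognitive Z-interference channel," arXiv:1112.2483.

[6] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[7] C. Bennett, P. Shor, J. Smolin and A. Thapliyal, "Entanglement-assisted classical capacity of noisy quantum channels," *Phys. Rev. Lett.*, 1999.

[8] Y. Quek and P. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, 2017.

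[9] F. Leditzky, M. Alhejji, J. Levin and G. Smith, "Playing games with multiple access channels," *Nature Communications*, 2020.

[10] F. Dupuis, "The capacity of quantum channels with side information at the transmitter," *Proc. ISIT*, 2009.

[11] Y. Yao and S. Jafar, "Virtual signaling of CSIT via non-signaling assistance," preprint, 2025.

[12] Y. Yao and S. Jafar, "Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT," preprint, 2026.

[13] D. Moshkovitz, "Parallel repetition from fortification," *Proc. FOCS*, 2014.

[14] M. Hayashi, "Precise evaluation of leaked information with secure randomness extraction in the presence of quantum attacker," *Commun. Math. Phys.*, 2015.

[15] R. Jain, J. Radhakrishnan and P. Sen, "A property of quantum relative entropy with an application to privacy in quantum communication," *J. ACM*, 2009.

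[16] N. D. Mermin, "Hidden variables and the two theorems of John Bell," *Rev. Mod. Phys.*, 1993.

[17] R. Cleve, P. Høyer, B. Toner and J. Watrous, "Consequences and limits of nonlocal strategies," *Proc. CCC*, 2004.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[20] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[21] I. Dinur, D. Steurer and T. Vidick, "A parallel repetition theorem for entangled projection games," *Computational Complexity*, 2015.

[22] J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner and T. Vidick, "Entangled games are hard to approximate," *SIAM J. Comput.*, 2011.

[23] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.

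[24] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, 2007.

## Appendix A: Proof of Lemma 9

(a) Put $\phi_s(j,u)=\mathbf 1\{j(s)=u\}-\mu(u)$, so that

$$\Phi_s=\mathbb E_J\sum_u\phi_s(J,u)P_{J,u}.$$

Under the inner product $\mathbb E_J\sum_u$, the functions $\phi_s$ are orthogonal, because the values $J(s)$ are independent. Their squared norms are $1-\sum_u\mu(u)^2\le1$. Bessel's inequality gives, for every vector $\xi$,

$$\sum_s\|\Phi_s\xi\|^2\le\mathbb E_J\sum_u\|P_{J,u}\xi\|^2\le|\mathcal U|\,\|\xi\|^2.$$

Since $\Pi_s\le r^2\Phi_s^2$, we obtain $\sum_s\Pi_s\le r^2|\mathcal U|I\le2^{L/r}I$.

(b) We use Zuckerman's strong extractors of linear degree [24]. For fixed $\kappa,\varepsilon>0$ and large $L$, there is a polynomial-time map

$$\mathrm{Ext}:\{0,1\}^L\times\mathcal J\to\{0,1\}^m,\qquad m\ge\kappa L/2,\quad|\mathcal J|=O(L),$$

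with the following property. If $S$ has min-entropy at least $\kappa L$, and $J$ is uniform and independent of $S$, then $(J,\mathrm{Ext}(S,J))$ is within $\varepsilon$ of uniform in total variation.

Take $\kappa=1/r$ and $\varepsilon=1/(2r)$. By rounding, choose a map $\{0,1\}^m\to\mathcal U$ that sends the uniform law to within $|\mathcal U|2^{-m}\le1/(2r)$ of the marginal $\mu(u)$. Let $e$ be its composition with $\mathrm{Ext}$.

For diagonal projectors, (3) can be checked one entry at a time, so we may assume $P_{j,u}\in\{0,1\}$. Suppose that more than $2^{L/r}$ strings have $\Phi_s>1/r$, and let $S$ be uniform on them. Then $(J,e(S,J))$ is within $1/r$ of the product of the uniform law and $\mu(u)$. This gives $\mathbb E\Phi_S\le1/r$, a contradiction. ∎

## Appendix B: The Games Used in Theorem 11(b)

We use two published results.

First, [20, Sec. 12] gives a computable map from Turing machines to two-player games $G_0$. If the machine does not halt, then $\omega^*(G_0)\le1/2$. If it halts, $G_0$ has a perfect finite-dimensional strategy with three further properties:

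- The players use projective measurements on two copies of one space.
- Each projector has the same action on the shared vector, whichever copy it is applied to.
- The measurements for questions $x$ and $y$ commute on that space whenever $(x,y)$ can be asked.

Second, [21] gives absolute constants $c_1,c_2>0$ such that every projection game satisfies

$$\omega^*(G^{\otimes t})\le\big(1-c_1(1-\omega^*(G))^{c_2}\big)^{t/2}.$$

If some possible question pair of $G_0$ has no accepted answers, the machine does not halt. In that case let $G_1$ be the CHSH game, a projection game with $\omega^*=\cos^2(\pi/8)<71/72$.

Otherwise let $G_1$ be the usual oracularization of $G_0$. The first player receives $(x,y)$ and names an accepted pair $(a,b)$. The second is asked, with equal probability, for the first answer given $x$ or for the second answer given $y$, and must agree. This is a projection game. If the machine halts, the first player performs both commuting measurements, and $G_1$ is won with certainty.

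Now take a strategy for $G_1$ that loses with probability $\varepsilon$. We may assume a pure state $\psi$ and projective measurements. Let the first player use $Q^{xy}_{ab}$, with marginals $Q^{xy}_{a\cdot}$ and $Q^{xy}_{\cdot b}$. Let the second use $R^x_a$ or $\tilde R^y_b$. Each of the two tests fails with probability at most $2\varepsilon$, so

$$\mathbb E\sum_a\|(Q^{xy}_{a\cdot}-R^x_a)\psi\|^2\le4\varepsilon,\qquad\mathbb E\sum_b\|(Q^{xy}_{\cdot b}-\tilde R^y_b)\psi\|^2\le4\varepsilon.$$

To play $G_0$, the first player samples $y'$ from the conditional question law given $x$ and measures $Q^{xy'}_{a\cdot}$. The second measures $\tilde R^y_b$. In the norm $(\mathbb E\sum_{a,b}\|\cdot\|^2)^{1/2}$, consecutive families in the list

$$\tilde R^y_bQ^{xy'}_{a\cdot}\psi,\qquad\tilde R^y_bR^x_a\psi,\qquad\tilde R^y_bQ^{xy}_{a\cdot}\psi,\qquad Q^{xy}_{ab}\psi$$

are within $2\sqrt\varepsilon$ of each other. The last family vanishes on rejected pairs, so this strategy loses $G_0$ with probability at most $36\varepsilon$.

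If the machine does not halt, it follows that $\omega^*(G_1)\le71/72$. A number of parallel repetitions depending only on $\delta$ brings the value below $\delta$ and preserves perfect strategies. ∎
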